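# RIDER Revisited: A Short Convergence Proof and the Limits of Symmetric Point Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) lowers the energy cost of training, but its devices respond unequally to positive and negative updates. This pulls the stored weights towards an unknown symmetric point (SP). Xiao et al. (2026) proposed the RIDER algorithm to learn the SP during training, and stated the error bound $\mathcal O(\kappa_1\kappa_2^5/\sqrt K)+\Theta(\Delta w_{\min})$. Here $\kappa_1,\kappa_2$ are the condition numbers of the objective and the device, and $\Delta w_{\min}$ is the device granularity.

We give a short, self-contained proof of this bound. It needs no regularity of the response functions and improves $\kappa_2^5$ to $\kappa_2^{7/2}$. One hypothesis must be corrected, however, because **the theorem is false in its published generality**. For a $\mu$-strongly convex objective in dimension $D$, we prove it as published when $\mu\le4\kappa_2\sqrt D$, and give counterexamples when $\kappa_2>1$ and $\mu\ge4\kappa_2^{3/2}\sqrt{2D}$. With a corrected noise condition, we prove it for every $\mu$.

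## 1 Introduction

Moving data between memory and processors accounts for much of the energy spent on large models. AIMC avoids this traffic by storing weights as conductances and computing where they are stored. Training on such hardware means solving

$$W^*:=\arg\min_{W\in\mathbb R^D}\ \big\{f(W):=\mathbb E_\xi[f(W;\xi)]\big\}\tag{1}$$

with an imperfect write operation. An element in state $z$ multiplies a positive increment by $q_+(z)$ and a negative one by $q_-(z)$. Put $F:=(q_-+q_+)/2$ and $G:=(q_--q_+)/2$, applied coordinate-wise. Writing an increment $U$ to an array in state $Z$ then produces

$$Z+U\odot F(Z)-|U|\odot G(Z)+b,\tag{2}$$

where $b$ is a discretization error governed by the granularity $\Delta w_{\min}$.

**Definition 1.1 (Symmetric point).** A state $W^\diamond$ with $G(W^\diamond)=0$ is called a symmetric point.

Away from an SP, the term $|U|\odot G(Z)$ turns zero-mean noise into drift. RIDER (Xiao et al., 2026) is designed to remove this drift without knowing the SP. It combines a main array, a residual array and a moving average. Its published analysis uses a three-term Lyapunov function, three descent lemmas, state-dependent weighted norms and an antiderivative of $G$. This leads to our first question.

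> **Q1)** *Does the guarantee for RIDER follow from an ordinary descent argument for stochastic gradient descent (SGD)?*

The guarantee assumes that the stochastic gradients are large enough in every coordinate. The published threshold can be met merely by rescaling the objective, which suggests a second question.

> **Q2)** *For which parameters is the guarantee true?*

### 1.1 Our contributions

**C1)** We prove an explicit bound for RIDER that holds at every noise level (Theorem 2.7). The proof rests on three observations.

- An analog write to the main array is a coordinate-wise convex combination.
- A scalar AM–GM inequality controls the bias of the residual array.
- The lower bound on the stochastic gradients controls the asymmetry term directly, so this term needs neither a potential nor a descent lemma.

**C2)** We recover the published rate, with a smaller power of $\kappa_2$, under a corrected noise condition (Corollary 2.8). The published condition implies ours when $\mu\le4\kappa_2\sqrt D$. For every $\mu$, ours is weaker than the condition that the original Lyapunov argument needs (Section 3.2).

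**C3)** We show that the published statement fails for $\mu\ge4\kappa_2^{3/2}\sqrt{2D}$, whatever the stepsizes (Theorem 3.1). It therefore cannot be proved in full. The two thresholds on $\mu$ differ by a factor $\sqrt{2\kappa_2}$. Between them we do not decide the published statement, and our bound may carry an additional term.

### 1.2 Related works

Zero-shifting (Kim et al., 2019) calibrates the SP before training. Tiki-Taka (Gokmen and Haensch, 2020) adds an auxiliary array, and Rasch et al. (2024) estimate the reference during training with the help of chopping. The model (2) and its convergence theory were developed by Wu et al. (2024, 2025). Wu et al. (2026) give sharper bounds for Residual Learning, but they assume a known SP and Lipschitz responses, so their result does not cover RIDER.

The closest work is Xiao et al. (2026), whose Appendix E is the only earlier analysis of RIDER that we know. Our Lyapunov function consists of the first two of their three terms, which follow the residual-learning analysis of Wu et al. (2025). The descent argument is the usual one for biased SGD (Bottou et al., 2018; Ajalloeian and Stich, 2020). Absorbing the variance into the squared gradient is the idea behind the strong growth condition (Schmidt and Le Roux, 2013). Our proofs invoke no result from these papers.

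## 2 Convergence of RIDER

This section recalls the algorithm and its published guarantee, and then states our bound.

### 2.1 Mathematical Model of RIDER

RIDER keeps two analog arrays $W_k,P_k$ and a digital vector $Q_k$, with deterministic initial values. Fix $\gamma>0$ and let

$$\bar W_k:=W_k+\gamma(P_k-Q_k),\qquad g_k:=\nabla f(\bar W_k;\xi_k).$$

With subscripts $p$ and $w$ for the two devices, one iteration is

$$P_{k+1}=P_k-\alpha g_k\odot F_p(P_k)-\alpha|g_k|\odot G_p(P_k)+b_k,\tag{3a}$$

$$W_{k+1}=W_k+\beta(P_{k+1}-Q_k)\odot F_w(W_k)-\beta|P_{k+1}-Q_k|\odot G_w(W_k)+b_k',\tag{3b}$$

$$Q_{k+1}=Q_k+\eta(P_{k+1}-Q_k).\tag{3c}$$

We write $\mathbb E_k$ for expectation given the history before $\xi_k$ is drawn. The following assumptions are those of Xiao et al. (2026), except that they also require differentiable responses.

**Assumption 2.1 (Responses).** All response functions of both devices are measurable and take values in $[q_{\min},q_{\max}]$, where $q_{\min}>0$.

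**Assumption 2.2 (Objective).** The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.3 (Gradient noise).** We have $\mathbb E_kg_k=\nabla f(\bar W_k)$ and $\mathbb E_k\|g_k-\nabla f(\bar W_k)\|^2\le\sigma^2$.

**Assumption 2.4 (Discretization).** Given everything generated before it, including the increment being written, each of $b_k,b_k'$ has mean zero and expected squared norm at most $\alpha\delta$, where $\delta=\Theta(\Delta w_{\min})$.

**Assumption 2.5 (Rayleigh-type lower bound).** There is $C_\star>0$ such that $\mathbb E_k|[g_k]_d|\ge C_\star$ for every coordinate $d$ and every $k<K$.

Let $\kappa_1:=L/\mu$, $\kappa_2:=q_{\max}/q_{\min}$ and $f^*:=f(W^*)$. The error after $K$ iterations is measured by

$$E_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|W_k-W^*\|^2+c_1\|P_k-Q_k\|^2+c_2\|G_p(P_k)\|^2\Big].\tag{4}$$

The original statement leaves the constants $c_1,c_2>0$ unspecified. Changing them changes $E_K$ by at most a constant factor.

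**Statement 2.6 (Xiao et al., 2026, Theorem 3.7).** *Suppose that Assumptions 2.1–2.5 hold, that the responses are differentiable, and that*

$$C_\star\ge\frac{4\sqrt2\,\sigma}{\mu}\,\kappa_2^{3/2}.\tag{5}$$

*Then the choices $\alpha=\Theta(1/\sqrt K)$, $\beta=\Theta(\alpha\gamma\mu)$, $\eta=\Theta(\alpha\mu)$ and $\gamma=\Theta(1)$ give*

$$E_K\le\mathcal O\big(\kappa_1\kappa_2^5/\sqrt K\big)+\Theta(\Delta w_{\min}).\tag{6}$$

### 2.2 Convergence Analysis for RIDER

In the upper bounds we normalize (4) by $c_1=\gamma^2$ and $c_2=C_\star^2/(\mu q_{\max})^2$.

**Theorem 2.7 (Convergence of RIDER).** *Suppose that Assumptions 2.1–2.5 hold and that*

$$0<\alpha\le\frac1{16\gamma L\kappa_2q_{\max}},\qquad 0<\beta\le\frac{\alpha\gamma^2\mu}{10\kappa_2^{3/2}},\qquad 0\le\eta\le\frac{\beta q_{\max}}\gamma.\tag{7}$$

*Define*

$$\rho:=\frac{\beta\kappa_2}{\alpha\gamma^2\mu},\qquad \varepsilon:=\max\big\{0,\ (\kappa_2+1)\sigma^2-DC_\star^2\big\},$$

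$$V_k:=f(\bar W_k)-f^*+8\kappa_2\rho\mu\|W_k-W^*\|^2.$$

*Then*

$$E_K\le\frac1{\rho^2\mu^2}\left(\frac{V_0}{\alpha\gamma q_{\min}K}+\frac{2L(\gamma^2+\sqrt{\kappa_2})}{\gamma q_{\min}}\,\delta+\frac\varepsilon2\right).\tag{8}$$

The proof is in Appendix B. The theorem places no condition on the size of $C_\star$. When $C_\star$ is large enough, the last term of (8) vanishes and the published rate follows.

**Corollary 2.8 (Published rate).** *Suppose that Assumptions 2.1–2.5 hold, together with the corrected condition*

$$C_\star\ge\sigma\sqrt{(\kappa_2+1)/D}.\tag{9}$$

*Take $\alpha=1/(16\gamma L\kappa_2q_{\max}\sqrt K)$, and take $\beta,\eta$ at their upper limits in (7). Let $I_0:=(f(\bar W_0)-f^*)/\mu+\|W_0-W^*\|^2$. Then*

$$E_K\le1600\,I_0\,\frac{\kappa_1\kappa_2^{7/2}}{\sqrt K}+\frac{200\,\kappa_1\kappa_2(\gamma^2+\sqrt{\kappa_2})}{\mu\gamma q_{\min}}\,\delta.\tag{10}$$

*In particular, Statement 2.6 holds as published whenever $\mu\le4\kappa_2\sqrt D$.*

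Appendix C gives the substitution. Theorem 2.7 also covers the stepsizes of the original proof, namely $\beta=\alpha\gamma\mu/(4\sqrt{34}\kappa_2^3)$ and $\eta\le\alpha\mu q_{\min}/(52\kappa_2^3)$. They satisfy (7) when $\gamma\ge1/2$ and $\alpha$ is small. For them the first term of (8) equals $544\gamma\kappa_2^5V_0/(\mu^2q_{\max}\alpha K)$, which reproduces the published power of $\kappa_2$.

**Remark 2.9 (Meaning of the noise condition).** Under (9), the proof shows that $\|\nabla f(\bar W_k)\|^2\ge DC_\star^2/2$ for all $k<K$. With the stepsizes of Corollary 2.8, it also shows that the average expected squared gradient is $\mathcal O(1/\sqrt K+\Delta w_{\min})$. Hence Assumption 2.5 cannot persist with such a fixed $C_\star$ as $K\to\infty$ and $\Delta w_{\min}\to0$. The case $\varepsilon=0$ describes the phase of training in which the gradient dominates the noise. The published hypothesis has the same limitation whenever it implies (9).

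## 3 Limits of Dynamic SP Tracking

This section shows that Statement 2.6 fails for large $\mu$, and locates the step of the original proof that is responsible.

### 3.1 A Conserved Quantity

Updates (3b) and (3c) are driven by the same vector $P_{k+1}-Q_k$. If the main array is ideal, meaning $F_w\equiv1$ and $G_w\equiv0$, then

$$\eta W_{k+1}-\beta Q_{k+1}=\eta W_k-\beta Q_k+\eta b_k'.\tag{11}$$

Up to zero-mean noise, $\eta W_k-\beta Q_k$ keeps its initial value. In general this prevents $W_k\to W^*$ and $Q_k\to W^\diamond$ from holding together.

**Theorem 3.1 (Counterexample).** *Let $D\ge1$, $\kappa_2>1$ and $\mu\ge4\kappa_2^{3/2}\sqrt{2D}$. There is an instance satisfying all hypotheses of Statement 2.6 for which*

$$E_K\ge\frac12\min\left\{1,\ \frac{c_1}4,\ \frac{c_2}5\Big(\frac{\kappa_2-1}{\kappa_2+1}\Big)^2\right\}\tag{12}$$

*for all $K\ge1$ and all positive $\alpha,\beta,\eta,\gamma,\Delta w_{\min},c_1,c_2$.*

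The proof is in Appendix D. The right side of (6) tends to zero as $K\to\infty$ and $\Delta w_{\min}\to0$, so (12) contradicts Statement 2.6. One admissible choice is $D=1$, $\kappa_2=2$ and $\mu=L=16$. The objective is quadratic, and the residual device has smooth monotone responses and a unique SP.

### 3.2 Comparison with the Original Argument

The Lyapunov inequality in Appendix E.1 of Xiao et al. (2026) contains the terms

$$-\alpha\left(\frac{q_{\min}^2}{8q_{\max}}-\frac{C_2q_{\max}^2}{2C_\star}\right)\|\nabla f(\bar W_k)\|^2-\frac\alpha2\left(C_2C_\star-\frac{\sigma^2}{q_{\min}}\right)\|G_p(P_k)\|^2,$$

where $C_2$ is a free weight. Both brackets can be made positive exactly when $C_\star>2\sigma\kappa_2^{3/2}$. This condition does not involve $\mu$, and it implies (9). Corollary 2.8 therefore covers every case in which these two terms give descent.

The dependence on $\mu$ enters at a later step. There, $\|\nabla f(\bar W_k)\|^2$ is replaced by $2\mu(f(\bar W_k)-f^*)$ for the first summand of the first bracket. For the second summand it is replaced by $f(\bar W_k)-f^*$, with no factor $2\mu$. Theorem 3.1 shows that the resulting statement cannot be recovered by another argument.

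## 4 Conclusions

The published rate for RIDER follows from a two-term Lyapunov function and two elementary lemmas, once condition (5) is replaced by (9). For $\mu\le4\kappa_2\sqrt D$ no replacement is needed. For large $\mu$, a conserved quantity refutes the published statement.

The chopped variant E-RIDER of Xiao et al. (2026) flips the sign of the increment of $W_k$ but not that of $Q_k$, which breaks (11). Our counterexample therefore does not apply to that variant or to the experiments reported for it. Its convergence under an unknown SP is a natural next question.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Bottou, L., Curtis, F. E., and Nocedal, J. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2), 2018.

Gokmen, T. and Haensch, W. Algorithm for training neural networks on resistive device arrays. *Frontiers in Neuroscience*, 14, 2020.

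Kim, H. et al. Zero-shifting technique for deep neural network training on resistive cross-point arrays. arXiv:1907.10228, 2019.

Rasch, M. J., Carta, F., Fagbohungbe, O., and Gokmen, T. Fast and robust analog in-memory deep neural network training. *Nature Communications*, 15, 2024.

Schmidt, M. and Le Roux, N. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

Wu, Z., Gokmen, T., Rasch, M. J., and Chen, T. Towards exact gradient-based training on analog in-memory computing. *NeurIPS*, 2024.

Wu, Z., Xiao, Q., Gokmen, T., Fagbohungbe, O., and Chen, T. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. *NeurIPS*, 2025. arXiv:2502.06309.

Wu, Z., Xiao, Q., Gokmen, T., and Chen, T. Optimization under persistent state-dependent bias: Gradient-based method and complexity analysis. arXiv:2607.26032, 2026.

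Xiao, Q., Li, J., Wu, Z., Gokmen, T., and Chen, T. Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training. *ICML*, 2026. arXiv:2602.21321.

---

# Appendix

## A Notations and Preliminaries

**Stepsizes.** Write $\kappa:=\kappa_2$, $\tau:=\alpha\gamma q_{\min}$ and $\lambda:=\beta q_{\max}/\gamma=\rho\tau\mu$. Since $\mu\le L$, the conditions (7) give

$$L\kappa^2\tau\le\tfrac1{16},\qquad \kappa\rho^2\le\tfrac1{100},\qquad 0\le\eta\le\lambda\le1.\tag{13}$$

**One iteration.** For a fixed $k<K$, put

$$a:=\nabla f(\bar W_k),\qquad s:=\gamma(P_{k+1}-P_k),\qquad w:=W_k-W^*,\qquad v:=\bar W_k+s-W^*.$$

Then $v-w=\gamma(P_{k+1}-Q_k)$. Strong convexity gives

$$\mu\|\bar W_k-W^*\|\le\|a\|.\tag{14}$$

**Responses.** The definitions of $F$ and $G$ give, in each coordinate,

$$uF-|u|G\in\{q_+u,\ q_-u\},\qquad F-|G|\ge q_{\min},\qquad |G|\le\tfrac12(q_{\max}-q_{\min}).\tag{15}$$

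## B Proof of Theorem 2.7: Convergence of RIDER

### B.1 Main proof

We use one lemma for each analog array. They are proved in Appendices B.2 and B.3.

**Lemma B.1 (Residual array).**

$$\mathbb E_k\langle a,s\rangle\le-\tau\|a\|^2+\frac{\tau(\kappa-1)}4\sigma^2,\qquad \mathbb E_k\|s\|^2\le\tau^2\kappa^2(\|a\|^2+\sigma^2)+\gamma^2\alpha\delta.$$

**Lemma B.2 (Main array).** *We have $\bar W_{k+1}-\bar W_k=s+e+b_k'$, where $e$ is determined before $b_k'$ is drawn and $\|e\|\le\lambda\|v-w\|$. Moreover,*

$$\mathbb E_k\|W_{k+1}-W^*\|^2\le(1-\lambda/\kappa)\|w\|^2+\lambda\,\mathbb E_k\|v\|^2+\alpha\delta.\tag{16}$$

**Step 1: Descent of $V_k$.** Smoothness, Lemma B.2 and Assumption 2.4 give

$$\mathbb E_kf(\bar W_{k+1})-f(\bar W_k)\le\mathbb E_k\big[\langle a,s\rangle+L\|s\|^2+\langle a,e\rangle+L\|e\|^2\big]+\tfrac L2\alpha\delta.$$

By Young's inequality, $L\le1/\tau$ and $\lambda=\rho\tau\mu$,

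$$\langle a,e\rangle+L\|e\|^2\le\tfrac\tau4\|a\|^2+\tfrac2\tau\|e\|^2\le\tfrac\tau4\|a\|^2+4\tau\rho^2\mu^2\big(\|v\|^2+\|w\|^2\big).$$

Now add $8\kappa\rho\mu$ times (16). By (13), we have $(4+8\kappa)\rho^2\le\frac18$ and $\frac L2+8\kappa\rho\mu\le2L\sqrt\kappa$. Hence

$$\mathbb E_kV_{k+1}-V_k\le\mathbb E_k\Big[\langle a,s\rangle+L\|s\|^2+\tfrac{\tau\mu^2}8\|v\|^2\Big]+\tfrac\tau4\|a\|^2-4\tau\rho^2\mu^2\|w\|^2+2L\sqrt\kappa\,\alpha\delta.$$

By (14) and $\tau\mu^2\le L$, we have $\frac{\tau\mu^2}8\|v\|^2\le\frac\tau4\|a\|^2+L\|s\|^2$. Inserting this and then Lemma B.1, with $2L\tau^2\kappa^2\le\tau/8$, yields

$$\mathbb E_kV_{k+1}-V_k\le-\tfrac{3\tau}8\|a\|^2-4\tau\rho^2\mu^2\|w\|^2+\tfrac\tau4\kappa\sigma^2+2L(\gamma^2+\sqrt\kappa)\alpha\delta.\tag{17}$$

**Step 2: The gradient controls the noise and the asymmetry.** Assumptions 2.3 and 2.5 and Jensen's inequality give $DC_\star^2\le\mathbb E_k\|g_k\|^2\le\|a\|^2+\sigma^2$. Since $(\kappa+1)\sigma^2\le DC_\star^2+\varepsilon$, it follows that

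$$\kappa\sigma^2\le\|a\|^2+\varepsilon,\qquad\text{and hence}\qquad DC_\star^2\le2\|a\|^2+\varepsilon.\tag{18}$$

Let $X_k$ be the expression inside the expectation in (4). By (14),

$$\gamma^2\|P_k-Q_k\|^2=\|(\bar W_k-W^*)-w\|^2\le2\|a\|^2/\mu^2+2\|w\|^2.$$

By (15), $\|G_p(P_k)\|^2\le Dq_{\max}^2/4$. Together with (18), these bounds give

$$\mu^2X_k\le3\mu^2\|w\|^2+2\|a\|^2+\tfrac14DC_\star^2\le3\mu^2\|w\|^2+\tfrac52\|a\|^2+\tfrac\varepsilon4.$$

Multiplying by $\rho^2\le1/100$, we obtain

$$\rho^2\mu^2X_k\le\tfrac18\|a\|^2+4\rho^2\mu^2\|w\|^2+\tfrac\varepsilon4.\tag{19}$$

**Step 3: Telescoping.** Insert the first inequality of (18) into (17) and divide by $\tau=\alpha\gamma q_{\min}$:

$$\tfrac18\|a\|^2+4\rho^2\mu^2\|w\|^2\le\frac{V_k-\mathbb E_kV_{k+1}}\tau+\frac{2L(\gamma^2+\sqrt\kappa)}{\gamma q_{\min}}\,\delta+\frac\varepsilon4.$$

Each $\mathbb EV_k$ is finite, by (17) and induction. Combine the last display with (19), take expectations and average over $k=0,\dots,K-1$. Since $V_K\ge0$, this proves (8). ∎

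### B.2 Proof of Lemma B.1: Residual array

Let $m_d:=\mathbb E_k|[g_k]_d|$, and let $\sigma_d^2$ be the conditional variance of $[g_k]_d$. Then $m_d^2\le a_d^2+\sigma_d^2$, so

$$|a_d|m_d\le\tfrac12(a_d^2+m_d^2)\le a_d^2+\tfrac12\sigma_d^2.$$

Write $F_d,G_d$ for the coordinates of $F_p(P_k),G_p(P_k)$. By (3a), $\mathbb E_ks_d=-\alpha\gamma(F_da_d+G_dm_d)$. By (15),

$$a_d(F_da_d+G_dm_d)\ge(F_d-|G_d|)a_d^2-\tfrac12|G_d|\sigma_d^2\ge q_{\min}\Big(a_d^2-\tfrac{\kappa-1}4\sigma_d^2\Big).$$

Summing over $d$ and using $\sum_d\sigma_d^2\le\sigma^2$ proves the first claim.

For the second claim, (15) gives $\|s-\gamma b_k\|\le\alpha\gamma q_{\max}\|g_k\|=\tau\kappa\|g_k\|$. The error $b_k$ has mean zero given $g_k$ and the past, so it adds at most $\gamma^2\alpha\delta$ to the second moment. ∎

### B.3 Proof of Lemma B.2: Main array

Since $P_{k+1}-Q_k=(v-w)/\gamma$, equations (3b) and (15) give

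$$W_{k+1}-W^*=w+\theta\odot(v-w)+b_k',\qquad \theta\in[\lambda/\kappa,\lambda]^D,$$

where $\theta$ is determined before $b_k'$ is drawn. As $\lambda\le1$, convexity of the square gives, for every outcome,

$$\big((1-\theta_d)w_d+\theta_dv_d\big)^2\le(1-\theta_d)w_d^2+\theta_dv_d^2\le(1-\lambda/\kappa)w_d^2+\lambda v_d^2.$$

Summing over $d$ and applying Assumption 2.4 to $b_k'$ proves (16).

By (3c), $\gamma(Q_{k+1}-Q_k)=\eta(v-w)$. Therefore $\bar W_{k+1}-\bar W_k=s+e+b_k'$ with $e_d=(\theta_d-\eta)(v_d-w_d)$. Both $\theta_d$ and $\eta$ lie in $[0,\lambda]$, so $\|e\|\le\lambda\|v-w\|$. ∎

## C Proof of Corollary 2.8: Published Rate

Condition (9) says that $\varepsilon=0$. The chosen stepsizes satisfy (7), and for $\gamma=\Theta(1)$ they have the orders required in Statement 2.6. They give

$$\rho^2=\frac1{100\kappa},\qquad \tau=\frac1{16L\kappa^2\sqrt K},\qquad V_0\le\mu\sqrt\kappa\,I_0.$$

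Substituting into (8) proves (10). Finally, if (5) holds and $\mu\le4\kappa\sqrt D$, then

$$DC_\star^2\ge\frac{32D\kappa^3\sigma^2}{\mu^2}\ge2\kappa\sigma^2\ge(\kappa+1)\sigma^2,$$

which is (9). ∎

## D Proof of Theorem 3.1: Counterexample

**The objective.** Let $f(W;\xi)=\frac\mu2\|W+\xi\|^2$, with i.i.d. samples uniform on $\{-1,1\}^D$. Then $W^*=0$, $L=\mu$ and $\sigma=\mu\sqrt D$. At every point $W$,

$$\mathbb E_\xi\big|[\nabla f(W;\xi)]_d\big|=\tfrac\mu2\big(|[W]_d+1|+|[W]_d-1|\big)\ge\mu.$$

Thus Assumption 2.5 holds with $C_\star=\mu$. Condition (5) becomes $\mu\ge4\kappa^{3/2}\sqrt{2D}$, which we have assumed.

**The devices.** Put $r:=(\kappa-1)/(\kappa+1)$. The main array has $q_\pm\equiv1$, and the residual array has $q_\pm(z)=1\mp r\tanh z$. All responses are smooth and lie between $q_{\min}=1-r$ and $q_{\max}=1+r$, whose ratio is $\kappa$. Also $G_p(z)=r\tanh z$.

Let $b_k,b_k'$ be independent centered Gaussian vectors with expected squared norm $\alpha\Delta w_{\min}$. The argument below works equally for any other variances. Start from $W_0=\mathbf 1$ and $P_0=Q_0=-\mathbf 1$.

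**The lower bound.** From now on, $W_k,P_k,Q_k,b_k'$ denote first coordinates. Summing (11) gives

$$\eta(W_k-1)-\beta(Q_k+1)=\eta\sum_{j<k}b_j'.$$

The right side is symmetric about zero, so it is nonnegative with probability at least $1/2$. On that event, $W_k\ge1$ or $Q_k\le-1$. If $Q_k\le-1$, then $P_k-Q_k\ge\frac12$ or $P_k\le-\frac12$.

Consequently, with probability at least $1/2$, one of the following holds:

$$W_k^2\ge1,\qquad (P_k-Q_k)^2\ge\tfrac14,\qquad G_p(P_k)^2\ge r^2\tanh^2\!\big(\tfrac12\big)>\tfrac{r^2}5.$$

Every summand of (4) is therefore at least $\frac12\min\{1,\ c_1/4,\ c_2r^2/5\}$, which proves (12). ∎
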